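# Planning for Unobserved Adherence: An Approximation Scheme for Risk-Aware Collapsing Bandits with Large Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment program is judged by how many patients take enough of their doses and how few take almost none. Health workers learn about adherence only on the days they call, so both goals concern a total that is never observed. Existing Restless Multi-Armed Bandit (RMAB) methods replace this total by a reward on the current belief, or assume that it is observed. We optimize it directly.

(1) For $N$ collapsing arms with known dynamics, $T$ days and $k$ calls per day, we construct a linear program of polynomial size for each fixed $\varepsilon$. For every policy, it has a solution that gives each patient's probability of meeting each adherence target to within $\varepsilon$. Every solution can be executed within the daily budget, with error $\varepsilon+O(\sqrt{\log(2kT)/k})$. When $\log T=o(k)$, this is an additive polynomial-time approximation scheme for completion rates, bounded monotone utilities and max-min fairness. It needs no indexability or mixing assumption and does not relax the target.

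(2) The same guarantee holds for arbitrary noisy reports that do not reset the belief, if all initial and transition probabilities are at least a fixed positive constant.

(3) For arms with day-dependent transitions, the degree of the polynomial must grow with $1/\varepsilon$ unless FPT = W[1], and no scheme exists for a fixed budget unless P = NP.

## KEYWORDS

Restless Multi-Armed Bandits; Risk-Aware Planning; POMDP; Approximation Schemes; Sketching

## 1 INTRODUCTION

Consider a community health worker who supports $N$ tuberculosis patients through a $T$-day course and can call $k$ of them each day. A call encourages the patient and produces a report about that day. On all other days, adherence is hidden.

Mate, Perrault and Tambe [17] argued that average adherence is the wrong objective in this setting. They evaluated policies by the number of patients who adhere on more than 90% of days, and by the number who adhere on fewer than 5%. Their algorithm pursues these goals through a proxy: a convex or concave reward $\rho(b)$ on the belief $b$ that a patient is adhering today. The proxy works well in their experiments, but it gives no guarantee on the goals themselves. Section 3 exhibits a cohort in which half of the patients can complete treatment, while exact optimization of *any* strictly increasing $\rho$ lets almost nobody do so.

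The direct problem is difficult because the planner must track the posterior *distribution* of each patient's accumulated adherence. This object has $T$ dimensions and can take exponentially many values. A few quantiles describe it well on any one day. Rounding to those quantiles after each call, however, lets up to $T$ errors accumulate, and an optimizer may exploit them.

Relaxing the target by $\varepsilon T$ days makes the problem much easier, but it can also remove the risk. The totals often fluctuate by only about $\sqrt T$, so a policy can meet the relaxed target for everyone and the real target for almost no one.

Our contributions are as follows.

1. For collapsing arms and fixed $\varepsilon$, we track the posterior distribution to accuracy $\varepsilon$ in logarithmically many bits. The guarantee holds even if the planner sees those bits and reacts to them.
2. We obtain one linear program that describes the achievable distributions of total adherence for all patients at once, up to error $\varepsilon+O(\sqrt{\log(2kT)/k})$. Risk attitudes and fairness requirements enter only through its objective. We extend this to noisy reports without resets, when initial and transition probabilities are bounded below.
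3. We prove that, with day-dependent transitions and under standard complexity assumptions, both a growing exponent and a growing budget are necessary.

## 2 BACKGROUND

### 2.1 Restless Multi-Armed Bandits

An RMAB consists of $N$ independent controlled processes, called arms, of which at most $k$ may be active at a time. Whittle [22] relaxed this constraint to hold on average. We use the standard variant in which it holds in expectation on each day [1]. We recover a feasible policy by scaled independent rounding [20]. Both steps require a small, fully observed model of each arm, and constructing that model is our main task.

### 2.2 Probabilistic tools

The *Kolmogorov distance* between two laws is the largest difference between their distribution functions. Throughout, $C$ and the constants in $O(\cdot)$ are absolute. We use three classical inequalities.

**Fact 1** (Freedman [9]). *Let a martingale start at 0, have increments of absolute value at most $b$, and have conditional variances summing to at most $v$. The probability that its absolute value ever reaches $x>0$ is at most $2\exp(-x^2/(2v+2bx))$.*

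**Fact 2** (Esseen [8]). *Let $Y_i$ be independent, with independent copies $Y_i'$. For every interval $I$ of length $h>0$,*
$$\Pr\Big[\sum_iY_i\in I\Big]\le C\Big(\sum_i\mathbb E\min\{1,(Y_i-Y_i')^2/h^2\}\Big)^{-1/2}.$$

**Fact 3** (Heyde and Brown [12]). *Let $\xi_1,\dots,\xi_T$ be martingale differences with conditional variances $v_t$, and let $v=\sum_t\mathbb E\xi_t^2>0$. The Kolmogorov distance from the law of $\sum_t\xi_t$ to the centered normal law of variance $v$ is at most*
$$C\Big(v^{-2}\Big[\sum_t\mathbb E\xi_t^4+\operatorname{Var}\sum_tv_t\Big]\Big)^{1/5}.$$

### 2.3 Related Work

Collapsing bandits were introduced in [16]. They were extended in [17] to monotone belief rewards and imprecise reports, with sufficient conditions for indexability. Recent work on partially observed arms [18, 19] also studies indexability for expected sums of rewards. Akbarzadeh, Adulyasak and Delage [2] do consider utilities of each arm's total reward, but their states are observed, so the running total can be added to the state. For hidden totals, Bäuerle and Rieder [4] give an exact dynamic program over joint laws of the state and the total. We know of no earlier polynomial-time approximation scheme for an exact target on the hidden total of a collapsing arm, even for one arm.

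Sums of independent variables are well studied in stochastic combinatorial optimization. Li and Deshpande [14] and Li and Yuan [15] allow general distributions but relax the threshold. The latter use compound Poisson approximation, as we do. De [6] keeps the threshold exact, for a set chosen in advance from restricted families of distributions. He separates a few influential summands from the rest and uses anti-concentration, and we borrow that outline. In our problem the summands are arbitrary and arrive adaptively, so neither the influential summands nor the final scale can be guessed beforehand.

Our sketch has three other known ingredients. The first is the approximation of sums by accompanying infinitely divisible laws [10], which we prove by an operator argument as in [13]. The second is the martingale analysis of sampling against an adaptive adversary [5]. The third is the q-digest [21], in the eager form of Gupta, Singhal and Wu [11], whose tree costs a constant number of bits per node. Those data structures summarize a *multiset* of numbers. Ours summarizes a *convolution* whose scale changes along the stream.

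## 3 PROBLEM FORMULATION

Each patient has a finite latent state space $\mathcal S$, an initial law, and an adherence indicator $r:\mathcal S\to\{0,1\}$. On day $t\in\{1,\dots,T\}$ the patient is in state $X_t$.

- Without a call, nothing is observed and $X_{t+1}\sim P^p_t(X_t,\cdot)$.
- With a call, the planner receives a report $\omega\sim e_t(X_t,\cdot)$ from a finite set $\Omega$, and $X_{t+1}\sim P^a_t(X_t,\omega,\cdot)$.

All probabilities are known and rational, and may differ between patients and between days. Patients evolve independently given the actions. Let $L\ge2$ bound $N$, $T$, $|\mathcal S|$, $|\Omega|$ and the input length.

**Definition 1** (Collapsing Arm). *An arm is collapsing if $P^a_t(x,\omega,\cdot)$ does not depend on $x$.*

Any arm whose report is its true state can be written in this form, which covers [16]. The definition also covers the imprecise observations of [17], with the reset belief for report $\omega$ taken as the law of the next latent state. The number of latent states is unrestricted.

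A policy may randomize and may use the *record* of all past actions, reports and random draws of the planner. It is *feasible* if it never makes more than $k$ calls on a day. Patient $n$ has total adherence $S_n=\sum_{t=1}^Tr(X_{n,t})$. The *profile* of a policy $\pi$ is the array
$$F^\pi_n(\theta)=\Pr{}^\pi[S_n\le\theta],\qquad 1\le n\le N,\quad \theta\in\{0,\dots,T\}.$$
Both evaluation criteria of [17] are, in expectation, affine functions of the profile. Belief rewards cannot replace them in general, as the next example shows. It uses equal reset beliefs, which the imprecise-observation model of [17] permits.

**Proposition 1.** *Take $N=2k$ identical patients with states $\{0,1\}$, $r(x)=x$, $P^p_{01}=0.1$, $P^p_{11}=0.2$ and initial belief $1/9$. Let every call reset the belief to $0.95$. If $\rho$ is strictly increasing and $\pi$ maximizes $\mathbb E\sum_{n,t}\rho(b_{n,t})$ over feasible policies, then $\Pr^\pi[S_n>0.9T]=O(1/T)$ for every $n$. Another feasible policy makes this probability $1-O(1/T)$ for half of the patients.*

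*Proof.* The belief on day $t+1$ is $0.95$ after a call on day $t$. It is $0.195$ if the last call was on day $t-1$, and smaller otherwise. For $t\ge2$, the reward on day $t+1$ is therefore at most $k\rho(0.95)+k\rho(0.195)$. Equality holds exactly when complementary halves are called on days $t-1$ and $t$. Alternating between two halves attains all these bounds and also maximizes the reward on day 2. So $\pi$ must alternate on days $1,\dots,T-1$.

Given the first day's choice, $S_n$ is a sum of independent blocks of at most two days, with mean $0.5725T+O(1)$. If instead the same half is called daily, those patients have mean $0.95T+O(1)$. Both variances are $O(T)$, and Chebyshev's inequality gives both claims. □

## 4 POLICY COMPUTATION

### 4.1 A Linear Program for All Profiles

**Definition 2** (Summary). *An $\varepsilon$-summary of an arm is a randomized finite automaton that reads the arm's actions and reports. Each state $\sigma$ specifies a predicted law for the next report and a function $\widehat F_\sigma:\{0,\dots,T\}\to[0,1]$. Under every policy, including policies that see the automaton's random draws:*

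- *(S1) the predicted law is within $\varepsilon/(NT)$, in total variation, of the true law of the report given the record;*
- *(S2) the final state $\sigma$ satisfies $\mathbb E\max_\theta|\widehat F_\sigma(\theta)-\Pr[S\le\theta\mid\text{record}]|\le\varepsilon$.*

Drawing reports from the predicted law turns a summary into a fully observed MDP. Let $\sigma_n^0$ be its initial state and $\widehat P_{n,t}$ its transition law. Consider the variables $x_{n,t}(\sigma,a)\ge0$, where $a=1$ denotes a call, subject to
$$
\begin{aligned}
\sum_ax_{n,1}(\sigma,a)&=\mathbb 1\{\sigma=\sigma_n^0\},\\
\sum_ax_{n,t+1}(\sigma',a)&=\sum_{\sigma,a}x_{n,t}(\sigma,a)\widehat P_{n,t}(\sigma'\mid\sigma,a)&&(t<T),\\
\sum_{n,\sigma}x_{n,t}(\sigma,1)&\le k&&(t\le T).
\end{aligned}\tag{1}
$$
A solution $x$ predicts the profile
$$F^x_n(\theta)=\sum_{\sigma,a,\sigma'}x_{n,T}(\sigma,a)\,\widehat P_{n,T}(\sigma'\mid\sigma,a)\,\widehat F_{\sigma'}(\theta).$$
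Define
$$\Delta=\sqrt{\frac{2\ln(kT)}{k}}+\frac1k\quad\text{if }k<N,\qquad\Delta=0\quad\text{if }k\ge N.$$

**Theorem 1** (Achievable Profiles). *For any cohort of collapsing arms and any $\varepsilon\in(0,1)$, a program of the form (1) can be constructed in time $L^{O(\varepsilon^{-13})}$ such that:*

*(a) for every feasible policy $\pi$, some solution $x$ has $\|F^x-F^\pi\|_\infty\le\varepsilon$;*

*(b) every solution $x$ gives an explicit feasible policy $\pi_x$ with $\|F^{\pi_x}-F^x\|_\infty\le\varepsilon+\Delta$.*

*Proof Sketch.* Given the record, the calls cut a patient's history into independent blocks. The law of a block is determined by the dates and reports of the calls at its two ends. The posterior of $S$ is thus a convolution of laws from a list of polynomial length, and Theorem 2 below provides a summary. Occupation probabilities give (a), and scaled independent rounding gives (b). The full proof is in Appendix A. □

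### 4.2 Sketching the Hidden Total

**Theorem 2** (Convolution Sketch). *Let $\mathcal D$ be a list of rational laws on $\{0,\dots,L\}$, of description length at most $L$, and let $\varepsilon\in(0,1)$. There is a randomized automaton with $O(\varepsilon^{-12}\log(L/\varepsilon))$ bits of state that reads up to $L$ members of $\mathcal D$ and has the following property.*

*Let each input be chosen with knowledge of all earlier random draws. With probability at least $1-\varepsilon$, after every input, the state determines the distribution function of the convolution of the inputs so far to within $\varepsilon$ at every integer.*

*The transition probabilities and the estimates can be tabulated in time $L^{O(\varepsilon^{-13})}$.*

It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon\ge10$ is an integer. Set
$$K=\varepsilon^{-2},\qquad\delta=\varepsilon^3,\qquad M=\lceil C_0\varepsilon^{-4}\log(L/\varepsilon)\rceil,$$
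where $C_0$ is a large absolute constant. Let $\gamma$ be the power of two in $(\varepsilon/(2L),\varepsilon/L]$. For a scale $h\ge1$, define
$$\chi_h(z)=\max\{-1,\min\{1,z/h\}\},\qquad d(Y,h)=\min_{c\in\gamma\mathbb Z}\mathbb E\chi_h(Y-c)^2.$$
The number $d(Y,h)$ measures the spread of $Y$ at scale $h$. The minimum is attained in $[0,L]$.

The sketch stores a scale $h$, a list $\mathcal H$ of inputs, a shift $c_*$, two accumulators $A_1,A_2$, and a forest. Initially $h=1$, and everything else is empty or zero.

**The forest.** There is one binary tree for each sign and each band $2^j\le|z|<2^{j+1}$ with $\gamma\le2^j\le L$. A number $z$ in that band follows the path of nodes
$$(i,z^{(i)}),\qquad z^{(i)}=\operatorname{sign}(z)\,2^{j-i}\big\lfloor|z|/2^{j-i}\big\rfloor,\qquad i=0,1,2,\dots$$
We call $z^{(i)}$ the value of the node. A band is *closed* if $2^{j+1}\le\delta h$. To *retire* a value $y$ is to add $y$ to $A_1$ and $y^2$ to $A_2$.

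To *insert* $z\in\gamma\mathbb Z\cap[-L,L]$, proceed as follows. If $z=0$ or its band is closed, set $\tilde z=z$ and retire it. Otherwise occupy the first free node on the path of $z$, and let $\tilde z$ be that node's value.

The sketch estimates the total spread by
$$\widetilde D=\sum_{Y\in\mathcal H}d(Y,h)+\frac1M\Big(\frac{A_2}{h^2}+\sum_{\text{occupied nodes}}\chi_h(\tilde z)^2\Big).$$

**Algorithm 1: Processing one input**

```
Append the input to H.
loop
    for each Y in H with d(Y,h) <= δ do            ("dissolve Y")
        Remove Y from H.
        Let c be the least minimizer in [0,L] for d(Y,h). Add c to c*.
        Draw M independent samples of Y - c and insert each one.
    if D~ <= K then stop
    Double h.
    Retire the values in newly closed bands and delete their trees.
end loop
```

**The estimate.** Fix a nonincreasing, piecewise polynomial $C^4$ function $\varphi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. With all terms independent, let
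$$\widetilde S=c_*+\sum_{Y\in\mathcal H}Y+\mathrm{Normal}\Big(\frac{A_1}M,\frac{A_2}M\Big)+\sum_{\text{occupied nodes}}\tilde z\cdot\mathrm{Poisson}\Big(\frac1M\Big).\tag{2}$$
The estimate at $\theta$ is a rational number in $[0,1]$ within $\varepsilon$ of $\mathbb E\varphi((\widetilde S-\theta)/h)$.

*Proof Sketch.* The doubling rule keeps the true spread of order $K$ once $h>1$. The lower bound on the spread makes smoothing at scale $h$ harmless. The upper bound controls both the number of stored samples and the total sampling variance, however long the stream is. Rounding errors do not accumulate, because a given threshold is crossed only by samples on one path of one tree. Finally, the forest is stored by its shape, so each sample costs two bits. The full proof is in Appendix B. □

### 4.3 Application to Risk and Fairness

**Corollary 1.** *Let $\Psi$ be the minimum of polynomially many rational affine functions of the profile, each 1-Lipschitz in $\|\cdot\|_\infty$. For collapsing arms, one can compute in time $L^{O(\varepsilon^{-13})}$ a feasible policy $\pi$ with*
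$$\Psi(F^\pi)\ge\sup_{\pi'\text{ feasible}}\Psi(F^{\pi'})-2\varepsilon-\Delta.$$

*Proof.* Maximizing $\Psi(F^x)$ over (1) is a linear program. By Theorem 1(a), its value is at least the supremum minus $\varepsilon$. Apply Theorem 1(b) to an optimal solution. □

The corollary covers the following objectives.

- **Completion:** the expected fraction of patients with $S_n>0.9T$.
- **Avoiding neglect:** the expected fraction with $S_n\ge0.05T$.
- **Risk attitudes:** $\frac1N\sum_n\mathbb Eu_n(S_n)$ for any nondecreasing $u_n$ with values in $[0,1]$, since $\mathbb Eu(S)=u(T)-\sum_{\theta<T}(u(\theta+1)-u(\theta))F(\theta)$.
- **Max-min fairness:** $\min_n\Pr[S_n\ge\theta_n]$, for individual targets $\theta_n$.
- **Individual risk limits:** $\min_{n,\theta}(\overline F_n(\theta)-F_n(\theta))$. If some policy respects all the limits $\overline F$, ours exceeds none by more than $2\varepsilon+\Delta$.

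## 5 HANDLING IMPRECISE OBSERVATIONS WITHOUT RESETS

A patient who falsely reports adherence may go on behaving like a non-adherent patient. The next state then depends on the true state as well as the report, and calls no longer cut the history into independent blocks. We can handle this when patients mix.

Call an arm *$\kappa$-positive* if all entries of its initial law, of $P^p_t$ and of $P^a_t$ are at least $\kappa>0$. The report probabilities are unrestricted.

**Theorem 3** (General Reports). *Theorem 1 and Corollary 1 hold for cohorts in which each arm is collapsing or $\kappa$-positive, with running time $L^{\mathrm{poly}(1/(\kappa\varepsilon))}$.*

*Proof Sketch.* Track the belief, two posterior moments of the total, and the posterior law of the total modulo a constant $Q$. If the posterior variance is large, the total is nearly normal. If it is small, the mean and the residue determine the total with high probability. The full proof is in Appendix C. □

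## 6 LIMITS OF EFFICIENT PLANNING

Theorem 1 has an exponent that grows with $1/\varepsilon$, and an error term that requires a growing budget. Neither can be removed at its level of generality.

**Theorem 4** (Dependence on Accuracy). *Consider one arm with four latent states, exact reports and day-dependent transitions, with $k=1$ and a given target $\theta$. Unless FPT = W[1], there is no computable $f$ such that $\max_\pi\Pr^\pi[S\ge\theta]$ can be approximated to within $\varepsilon$ in time $f(1/\varepsilon)L^{O(1)}$. Unless P = NP, this cannot be done in time $(L/\varepsilon)^{O(1)}$.*

*Proof Sketch.* The dates of the calls select edges of a graph. The target tests, with probability independent of the graph's size, whether two selected edges agree on an endpoint. The full proof is in Appendix D. □

**Theorem 5** (Fixed Budgets). *For each fixed $k\ge1$ there is $\varepsilon_k>0$ such that approximating the optimal expected fraction of patients who meet the target to within $\varepsilon_k$ is NP-hard. This holds for two-state arms with exact reports and day-dependent transitions.*

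The proof is in Appendix E. It also shows that program (1) can overestimate by a constant while $k\ge\frac14\log_2T$.

## 7 DISCUSSION AND CONCLUSION

For collapsing arms with $\log T=o(k)$, the goals that motivated risk-aware bandits can be optimized directly, in polynomial time and to any fixed additive accuracy. A planner can specify a target or a risk limit without having to design a belief reward.

These are results about complexity, and we report no experiments. The exponent in Theorem 1 is too large for direct use, and $\Delta$ is close to 1 at the values $k=20$, $T=180$ used in [17]. Our hardness proofs use day-dependent transitions, so faster schemes may exist for stationary two-state patients. We also leave open whether a polynomial scheme exists for a fixed number of latent states with neither resets nor mixing.

---

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

For a given arm and record, set
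$$W_t(x,x')=\begin{cases}P^p_t(x,x')&\text{if there is no call on day }t,\\ e_t(x,\omega)P^a_t(x,\omega,x')&\text{if there is a call with report }\omega.\end{cases}\tag{3}$$
The joint probability of the record and all latent paths is a product. One factor accounts for the planner's decisions and draws, and depends only on the record. Each arm contributes its initial probability times $\prod_tW_t(x_t,x_{t+1})$.

Hence, given the record up to any day, the arms are independent. Each arm's path has probability proportional to its own factor. This holds under every policy.

**Lemma 1.** *An $\varepsilon$-summary of a collapsing arm can be constructed in time $L^{O(\varepsilon^{-13})}$.*

*Proof.* On a call day, $W_t(x,x')$ is a function of $x$ times a function of $x'$. Given the record, the path therefore splits at the calls into independent blocks.

Consider consecutive calls on days $s<t$, with reports $\omega$ and $\omega'$. Their block covers days $s+1,\dots,t$. It starts from the reset law for $(s,\omega)$, evolves passively, and is conditioned on the report $\omega'$. The first block starts from the initial law. A block after the last call has no final conditioning.

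There are $L^{O(1)}$ possible blocks, and we discard those whose final report has probability zero. The law of a block's adherence is computable in polynomial time, by forward recursion on the latent state and the partial total.

The summary stores the date and report of the last call, together with the sketch of Theorem 2 at accuracy $\varepsilon/2$ and size parameter $L^{O(1)}$. Whenever a block ends, its law is given to the sketch. The last call determines the law of the next report exactly, which gives (S1). The convolution of the block laws is the posterior of $S$. The sketch has error at most $\varepsilon/2$, except with probability $\varepsilon/2$, which gives (S2). □

**Lemma 2.** *If (1) is built from $(\varepsilon/2)$-summaries, then statements (a) and (b) of Theorem 1 hold.*

*Proof.* In the *surrogate* system, reports are drawn independently from their predicted laws. Extend any policy to impossible records by making no calls.

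By (S1) and conditional independence, the real and surrogate records under a policy can be coupled to agree with probability at least $1-\varepsilon/2$. Together with (S2), this gives
$$\big|F^\pi_n(\theta)-\mathbb E^\pi_{\rm sur}\widehat F_{\sigma_n}(\theta)\big|\le\varepsilon,\tag{4}$$
where $\sigma_n$ is the final state of summary $n$.

(a) Let $x_{n,t}(\sigma,a)$ be the surrogate probability, under $\pi$, that arm $n$ is in state $\sigma$ and takes action $a$ on day $t$. These numbers satisfy (1), and the expectation in (4) equals $F_n^x(\theta)$.

(b) We may assume $\Delta<1$. Let $\eta=\sqrt{2\ln(kT)/k}$ if $k<N$, and $\eta=0$ otherwise. Enroll each patient independently with probability $1-\eta$. An enrolled patient in state $\sigma$ on day $t$ requests a call with probability
$$\frac{x_{n,t}(\sigma,1)}{x_{n,t}(\sigma,0)+x_{n,t}(\sigma,1)},$$
read as zero if the denominator vanishes. The policy $\pi_x$ grants the first $k$ requests of each day.

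Suppose that all requests were granted in the surrogate system. Patients would then be independent, and by induction on $t$ an enrolled patient would have occupation probabilities $x_{n,t}$. The expectation in (4) would be within $\eta$ of $F_n^x(\theta)$.

In that system, the number $R$ of requests on a day is a sum of independent Bernoulli variables, with mean at most $(1-\eta)k$. With $\lambda=-\ln(1-\eta)$,
$$\Pr[R>k]\le\exp\big((1-\eta)k(e^\lambda-1)-\lambda k\big)=e^{k(\eta+\ln(1-\eta))}\le e^{-\eta^2k/2}.$$
If $k<N$, a union bound over days shows that $\pi_x$ refuses a request with probability at most $1/k$. If $k\ge N$, it never does. The expectation in (4) for $\pi_x$ is thus within $\Delta$ of $F_n^x(\theta)$. □

Lemmas 1 and 2 prove Theorem 1. □

## B PROOF OF THEOREM 2

Let $Z_1,Z_2,\dots$ denote the centered variables $Y-c$ dissolved so far. We compare three finite measures:
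$$\nu=\sum_i\operatorname{law}(Z_i),\qquad\hat\nu=\frac1M\sum_{\text{samples}}[z],\qquad\tilde\nu=\frac1M\sum_{\text{samples}}[\tilde z].$$
Here $[z]$ is the unit mass at $z$, and retired samples are included. Put
$$\Lambda(h)=\int\chi_h^2\,d\nu,\qquad D=\sum_{Y\in\mathcal H}d(Y,h)+\Lambda(h).$$
Retired values satisfy $|\tilde z|<\delta h$. Hence $\widetilde D$ is exactly $D$ with $\tilde\nu$ in place of $\nu$.

**Lemma 3** (Size). *Algorithm 1 terminates and meets the space and time bounds of Theorem 2.*

*Proof.* There are at most $L$ inputs, so $\widetilde D\le L^3/h^2$. The loop therefore ends, and always $h\le2L^2$.

When it ends, $\widetilde D\le K$. Each member of $\mathcal H$ contributes more than $\delta$ to $\widetilde D$, so $|\mathcal H|\le K/\delta$. Each occupied node has $|\tilde z|>\delta h/2$, so at most $4MK/\delta^2$ nodes are occupied.

The parent of an occupied node is occupied. We encode the forest by one bit per root and two bits per occupied node, saying which children are occupied. A node's position determines its value. There are $O(\log(L/\varepsilon))$ roots.

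Every $\tilde z$ lies in $\gamma\mathbb Z\cap[-L,L]$. Hence each of $h$, $c_*$, $A_1$, $A_2$ and each member of $\mathcal H$ takes $O(\log(L/\varepsilon))$ bits. The total is $O(MK/\delta^2)=O(\varepsilon^{-12}\log(L/\varepsilon))$.

One update draws at most $M(K/\delta+1)$ samples, so its intermediate configurations obey the same bound. Propagating probabilities through these configurations, one draw at a time, gives the exact transition table in time $L^{O(\varepsilon^{-13})}$.

The Poisson variables in (2) have total mean at most $4K/\delta^2$. By Markov's inequality, their total count can be truncated at $\mathrm{poly}(1/\varepsilon)$ with error at most $\varepsilon/2$. What remains is a lattice law of polynomial support and a one-dimensional Gaussian integral of a bounded Lipschitz function. Both can be evaluated to the required accuracy in time $(L/\varepsilon)^{O(1)}$. □

**Lemma 4** (Rounding). *If $g$ is absolutely continuous with total variation at most $V$, then $|\int g\,d(\hat\nu-\tilde\nu)|\le V\varepsilon$ at all times.*

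*Proof.* Let $\ell=\lceil\log_2(L/\gamma)\rceil$. A sample placed at depth $i\ge\ell$ has $\tilde z=z$.

Fix a real $\theta$, and suppose exactly one of $z,\tilde z$ exceeds $\theta$. Then $\theta$ has the sign of $z$, and $|\theta|\in[\,|\tilde z|,|\tilde z|+2^{j-i})$. So $\theta$ determines the tree and, at each depth $i$, the node. No node is used twice, because closed bands never reopen. At most $\ell$ samples therefore cross $\theta$, and
$$\Big|\sum\big(g(z)-g(\tilde z)\big)\Big|=\Big|\int g'(\theta)\sum\big(\mathbb 1\{z>\theta\}-\mathbb 1\{\tilde z>\theta\}\big)\,d\theta\Big|\le V\ell.$$
Finally, $\ell/M\le\varepsilon$. □

**Lemma 5** (Sampling). *With probability at least $1-\varepsilon$, the following holds for every power of two $h\in[1,2L^2]$. After each dissolution, up to and including the first that makes $\Lambda(h)>2K$,*
$$\Big|\int\chi_h\,d(\hat\nu-\nu)\Big|\le\varepsilon,\qquad\sup_\theta\Big|\int_{z\le\theta}\chi_h^2\,d(\hat\nu-\nu)\Big|\le\varepsilon.\tag{5}$$

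*Proof.* Fix $h$. Let $\psi$ be $\chi_h$, or $\chi_h^2\mathbb 1\{z\le\theta\}$ for some $\theta\in\gamma\mathbb Z\cap[-L,L]$. Sum $\psi(z)-\mathbb E\psi(Z_i)$ over successive samples $z$, stopping after the first dissolution that makes $\Lambda(h)>2K$.

The law of each sample is fixed before it is drawn. The sum is therefore a martingale, however the inputs are chosen. Its increments are at most 2 in absolute value. Since $\psi^2\le\chi_h^2$, its conditional variances sum to at most $M(2K+1)\le3KM$.

By Fact 1, its absolute value reaches $\varepsilon M$ with probability at most $2\exp(-\varepsilon^2M/(8K))$. There are $(L/\varepsilon)^{O(1)}$ pairs $(h,\psi)$. A union bound finishes the proof when $C_0$ is large. □

From here on we work on the event of Lemma 5, and the argument is deterministic. Let $S$ be a sum of independent variables whose laws are the inputs read so far.

**Lemma 6** (Scale). *After each update, $\Lambda(h)\le2K$. If $h>1$, then also $D\ge(K-1)/4$.*

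*Proof.* Consider a moment at which the algorithm tests $\widetilde D$. The function $\chi_h^2$ has total variation 2. If $\Lambda(h)\le2K$, Lemmas 4 and 5 give $|\widetilde D-D|\le3\varepsilon$.

If $\Lambda(h)>2K$, apply (5) at the first crossing of $2K$. The integral $\int\chi_h^2\,d\hat\nu$ can only have grown since then, so Lemma 4 gives $\widetilde D\ge2K-3\varepsilon>K$.

Thus the algorithm stops only when $\Lambda(h)\le2K$, and doubles only when $D\ge K-1$. A doubling divides $D$ by at most 4, since $\chi_{2h}^2\ge\chi_h^2/4$. Appending an input cannot decrease $D$, and dissolving one leaves $D$ unchanged. □

**Lemma 7** (Centering). *After each update, let $m_i=\mathbb E\chi_h(Z_i)$ and $q_i=\mathbb E\chi_h(Z_i)^2$. Then $\sum_im_i^2\le5\varepsilon$ and $\sum_iq_i^2\le2\varepsilon$.*

*Proof.* Suppose $Z_i=Y-c$ was dissolved at scale $h_0\le h$, and let $I$ be the event $|Z_i|\le h_0$. Since $d(Y,h_0)\le\delta$, we have $q_i\le\delta$ and $\Pr[I^c]\le\delta$.

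For every $c'$,
$$h_0^2\,\mathbb E\chi_{h_0}(Y-c')^2\le\mathbb E[(Y-c')^2;I]+h_0^2\Pr[I^c],$$
with equality at $c'=c$. Taking $c'=c\pm\gamma$ and using the minimality of $c$ gives $|\mathbb E[Z_i;I]|\le\gamma/2$. Cauchy–Schwarz on $I^c$ then gives $|m_i|\le\gamma/2+\sqrt{\delta q_i}$.

Since $\sum_iq_i=\Lambda(h)\le2K$ and $\delta K=\varepsilon$,
$$\sum_im_i^2\le L\gamma^2/2+4\delta K\le5\varepsilon,\qquad\sum_iq_i^2\le2\delta K=2\varepsilon.\qquad\square$$

**Lemma 8** (Smoothing). *For an integer $\theta$, let $f(s)=\varphi((s-\theta)/h)$. Then $|\mathbb Ef(S)-\Pr[S\le\theta]|=O(\varepsilon)$.*

*Proof.* The difference is at most $\Pr[\theta<S<\theta+h]$. This is zero when $h=1$, because $S$ is an integer. Suppose $h>1$.

For $Y\in\mathcal H$, conditioning on an independent copy $Y'$ shows that $\mathbb E\chi_h(Y-Y')^2\ge d(Y,h)$. For a dissolved variable, the inequality $|\chi_h(z)-\chi_h(z')|\le2|\chi_h(z-z')|$ gives
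$$\mathbb E\chi_h(Z_i-Z_i')^2\ge(q_i-m_i^2)/2.$$
By Lemmas 6 and 7, these quantities sum to at least $(D-5\varepsilon)/2\ge K/10$. Fact 2 bounds the probability by $C\sqrt{10/K}=O(\varepsilon)$. □

**Lemma 9** (Replacement). *For $f$ as in Lemma 8, $|\mathbb Ef(S)-\mathbb Ef(\widetilde S)|=O(\varepsilon)$.*

*Proof.* Write $\|g\|$ for the supremum norm, and $\|g\|_p=\max_{0\le j\le p}h^j\|g^{(j)}\|$. Let
$$g(s)=\mathbb Ef\Big(s+c_*+\sum_{Y\in\mathcal H}Y\Big).$$
This function is nonincreasing, takes values in $[0,1]$, and has $\|g\|_4=O(1)$.

For a finite measure $\mu$, define $G_\mu g(s)=\int(g(s+z)-g(s))\,d\mu(z)$. The operator $e^{G_\mu}$ averages over a compound Poisson shift with jump measure $\mu$. Write $G_i$ for $G_{\operatorname{law}(Z_i)}$. Then
$$\mathbb Ef(S)=\Big(\prod_i(\mathrm{Id}+G_i)\,g\Big)(0).$$
Operators that average over a random shift commute and do not increase the supremum norm. If $G$ and $G'$ generate compound Poisson shifts, possibly with an added Gaussian part, then
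$$\|e^Gg-e^{G'}g\|=\Big\|\int_0^1e^{uG}e^{(1-u)G'}(G-G')g\,du\Big\|\le\|(G-G')g\|.\tag{6}$$
We make four replacements.

*Step 1: from the product to $e^{G_\nu}$.* Every function $\psi$ with $\|\psi\|_2<\infty$ satisfies
$$|\psi(s+z)-\psi(s)-h\psi'(s)\chi_h(z)|\le3\|\psi\|_2\,\chi_h(z)^2.$$
This is Taylor's theorem for $|z|\le h$, and the triangle inequality otherwise. Hence $\|G_i\psi\|\le(|m_i|+3q_i)\|\psi\|_2$. Since $G_i$ commutes with differentiation, $\|G_i^2g\|\le(|m_i|+3q_i)^2\|g\|_4$.

Now $e^{G_i}-\mathrm{Id}-G_i=\int_0^1(1-u)e^{uG_i}G_i^2\,du$. Replacing the factors one at a time and applying Lemma 7 gives
$$\Big\|\prod_i(\mathrm{Id}+G_i)g-e^{G_\nu}g\Big\|\le\frac12\sum_i\|G_i^2g\|=O(\varepsilon).$$

*Step 2: from $\nu$ to $\hat\nu$.* Fix $s$, and write
$$g(s+z)-g(s)=hg'(s)\chi_h(z)+\chi_h(z)^2w(z),$$
where
$$w(z)=\begin{cases}h^2\int_0^1(1-u)g''(s+uz)\,du,&|z|\le h,\\ g(s+z)-g(s)-hg'(s)\operatorname{sign}(z),&|z|>h.\end{cases}$$
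The function $w$ is continuous and $O(1)$. Its derivative is $O(1/h)$ on $(-h,h)$. Its variation outside that interval is at most 1, because $g$ is monotone. So its total variation is $O(1)$.

By Lemma 6, the bounds (5) apply at the current scale. The first bound handles the term in $\chi_h$. The second, with summation by parts, handles the term in $\chi_h^2w$. Thus $\|(G_\nu-G_{\hat\nu})g\|=O(\varepsilon)$.

*Step 3: from $\hat\nu$ to $\tilde\nu$.* The function $z\mapsto g(s+z)-g(s)$ has total variation at most 1. Lemma 4 gives $\|(G_{\hat\nu}-G_{\tilde\nu})g\|\le\varepsilon$.

*Step 4: from retired samples to a Gaussian.* Obtain $\widetilde G$ from $G_{\tilde\nu}$ by replacing the contribution of the retired samples with $\frac{A_1}Mg'+\frac{A_2}{2M}g''$. By Taylor's theorem,
$$\|(G_{\tilde\nu}-\widetilde G)g\|\le\frac{\|g\|_3}{M}\sum_{\text{retired}}\frac{|\tilde z|^3}{h^3}\le\|g\|_3\,\delta\widetilde D=O(\varepsilon).$$

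By (2), $(e^{\widetilde G}g)(0)=\mathbb Ef(\widetilde S)$. Applying (6) to Steps 2–4 and adding Step 1 proves the lemma. □

Lemmas 8 and 9 hold after every update and for every integer $\theta$, on the single event of Lemma 5. Dividing $\varepsilon$ by a constant and using Lemma 3 completes the proof of Theorem 2. □

## C PROOF OF THEOREM 3

By Lemma 2, it suffices to construct an $\varepsilon$-summary of a $\kappa$-positive arm. Error $O(\varepsilon)$ in (S2) is enough, since $\varepsilon$ can be rescaled. Note that $|\mathcal S|\le1/\kappa$.

**Lemma 10.** *Suppose that, given the final record, $S$ has variance $v>0$. Then its conditional law is within Kolmogorov distance $O((\kappa^3v)^{-1/5})$ of the normal law with the same mean and variance.*

*Proof.* All probabilities here are conditional on the record. By (3), the latent path is a Markov chain with transitions
$$\frac{P_t(x,x')\beta_{t+1}(x')}{\sum_yP_t(x,y)\beta_{t+1}(y)}\ \ge\ \kappa\,\frac{\beta_{t+1}(x')}{\sum_y\beta_{t+1}(y)}.$$
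Here $P_t$ is the transition matrix for that day's action and report, and $\beta_{t+1}=W_{t+1}\cdots W_T\mathbf 1$. The lower bound does not depend on $x$. Each transition therefore multiplies the oscillation (maximum minus minimum) of a function by at most $1-\kappa$.

It follows that $u_t(x)=\mathbb E[\sum_{s=t}^Tr(X_s)\mid X_t=x]$ has oscillation at most $1/\kappa$. Let $\xi_t=u_t(X_t)-\mathbb E[u_t(X_t)\mid X_{t-1}]$, with no conditioning when $t=1$. These are martingale differences with sum $S-\mathbb ES$, and $|\xi_t|\le1/\kappa$. Hence $\sum_t\mathbb E\xi_t^4\le\kappa^{-2}v$.

The conditional variance $v_t$ is a function of $X_{t-1}$ with values in $[0,\kappa^{-2}]$. For $s\ge t$, the oscillation bound gives
$$|\operatorname{Cov}(v_t,v_s)|\le\kappa^{-2}(1-\kappa)^{s-t}\,\mathbb Ev_t.$$
So $\operatorname{Var}\sum_tv_t\le2\kappa^{-3}v$, and Fact 3 applies. □

**The stored quantities.** Put $v_*=\kappa^{-3}\varepsilon^{-5}$ and $Q=\lceil10\sqrt{v_*/\varepsilon}\rceil$. Before day $t$, store the belief $b_t$ about $X_t$. For each state $x$, also store the first two moments of $\sum_{s<t}r(X_s)$ and its law modulo $Q$, all conditional on the record and on $X_t=x$.

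The exact update uses
$$b_{t+1}(x')\propto\sum_xb_t(x)W_t(x,x'),\qquad B_t(x\mid x')=\frac{b_t(x)W_t(x,x')}{\sum_yb_t(y)W_t(y,x')}.$$
The new law of the total given $x'$ is the $B_t(\cdot\mid x')$-mixture of the old laws given $x$, each shifted by $r(x)$. This determines the new moments and residue laws from the old ones. The summary applies this update and then rounds every stored number to a multiple of $\zeta$.

**Rounding errors.** Every updated belief has entries at least $\kappa$, so rounding changes them by factors $e^{\pm O(\zeta/\kappa)}$. Let $\hat b_t$ be the stored belief. Neither a nonnegative linear map nor normalization increases the oscillation of $\log(\hat b_t/b_t)$. This oscillation thus stays $O(T\zeta/\kappa)$. The weights $B_t$ and the report laws computed from the normalized $\hat b_t$ have total variation error $O(T\zeta/\kappa)$.

Averaging does not enlarge earlier errors. Each day, therefore:

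- the $\ell_1$ error of the residue laws grows by $O(T\zeta/\kappa+Q\zeta)$;
- the error of the first moments grows by $O(T^2\zeta/\kappa)$;
- the error of the second moments grows by $O(T^3\zeta/\kappa)$ plus twice the error of the first moments.

At the end, average over $X_{T+1}$. This gives the posterior mean, variance and residue law of $S$ with error $O(T^5Q\zeta/\kappa)$. Take $\zeta$ to be a small constant times $\varepsilon\kappa/(NT^5Q)$. Then these errors are at most $\varepsilon$, and (S1) holds.

**The estimate.** If the computed variance exceeds $2v_*$, output the normal distribution function with the computed mean and variance. By Lemma 10 the error is $O(\varepsilon)$.

Otherwise the true variance is at most $3v_*$. By Chebyshev's inequality, $S$ lies among the $Q$ integers nearest the computed mean with probability $1-O(\varepsilon)$. Assign the computed mass of each residue to its representative in that window, and output the resulting distribution function, clipped to $[0,1]$. The error is again $O(\varepsilon)$.

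The summary stores $|\mathcal S|(Q+3)$ numbers of $O(\log(T/\zeta))$ bits each. Its size and construction time are $L^{\mathrm{poly}(1/(\kappa\varepsilon))}$. □

## D PROOF OF THEOREM 4

Deciding whether a graph has a clique of size $q$ is NP-hard, and W[1]-hard with parameter $q$ [7]. Let the graph have vertices $1,\dots,n$ and at least one edge. Let $q\ge3$ and $m=\binom q2$.

**Inequalities.** Create one *stage* for each pair $e=\{i,j\}\subseteq\{1,\dots,q\}$. An *option* for $e$ assigns adjacent vertices $a_e(i)$ and $a_e(j)$ to its two elements.

For each $i$, arrange the stages containing $i$ in a cycle. For each stage $e$ and its successor $e'$ in that cycle, require $a_e(i)\ge a_{e'}(i)$. Number these inequalities $c=1,\dots,2m$. Each stage occurs in four of them. They all hold exactly when the stages agree on every $i$, which is possible exactly when the graph has a $q$-clique.

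**Random totals.** Put $U=2n+1$. Given the options, define independent variables $Y_e$ as follows. With probability $1-1/m$, let $Y_e=0$. Otherwise choose one of the four inequalities $c$ of $e$ uniformly, and let $a$ be the vertex that $e$ supplies to it. Set
$$Y_e=\begin{cases}(10m+c)U+a&\text{if }e\text{ is on the left of inequality }c,\\(10m-c)U-a&\text{if }e\text{ is on the right.}\end{cases}$$

Consider the event $\sum_eY_e\ge20mU$. Nonzero values lie in $[7mU,13mU]$. So the event fails with at most one nonzero term, and holds with at least three.

With exactly two nonzero terms, the vertices contribute less than $U$ in absolute value. They matter only if the two terms are the two sides of one inequality, and then the event holds exactly when that inequality does. Hence
$$\Pr\Big[\sum_eY_e\ge20mU\Big]=p_0+p\cdot\#\{\text{satisfied inequalities}\},\tag{7}$$
where $p=(4m)^{-2}(1-1/m)^{m-2}\ge1/(48m^2)$. The number $p_0$ depends only on $m$ and is computable in polynomial time.

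**The arm.** The states are *ready* (initial), *on*, *done* and *lost* (absorbing). Only *on* is adherent. Put $J=13mU$. Each stage consists of one slot per option, followed by a closing day. A slot is a decision day followed by $J$ further days.

- A call on a decision day in state *ready* leads to *on* with probability $1/m$, and to *done* otherwise. Every other call leads to *lost*.
- On the $j$th further day of a slot, a passive patient moves from *on* to *done* with probability $\Pr[Y_e=j\mid Y_e\ge j]$, computed for that slot's option. This is read as 1 if undefined.
- On a closing day, a passive patient moves from *done* to *ready*.
- After the last stage comes one day on which a passive patient moves from *ready* to *on*. It is followed by $B=mJ+1$ final days.

All other passive transitions leave the state unchanged. The target is $\theta=B+20mU$. The instance has size polynomial in $n$ and $q$.

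It suffices to consider deterministic policies. Call a call *legal* if it is on a decision day and is the first of its stage. An illegal call before the final $B$ days forces $S\le mJ<\theta$. A call during those days cannot increase $S$. Until an illegal call is made, every report is *ready*, so the policy follows a fixed schedule. Skipping a stage is no better than choosing any option for it.

An optimal policy therefore chooses one option per stage, and then $S=B+\sum_eY_e$. By (7), the optimum is $p_0+2mp$ if there is a $q$-clique, and at most $p_0+(2m-1)p$ otherwise. Accuracy $\varepsilon=1/(150m^2)$ distinguishes the two cases. Since $1/\varepsilon$ is a polynomial in $q$ alone, both claims follow. □

## E PROOF OF THEOREM 5

For some constant $c>0$, approximating the size of a minimum vertex cover of a cubic graph within a factor $1+c$ is NP-hard [3]. Let $(V,E)$ be a cubic graph whose minimum cover has size $\tau$. Then $\tau\ge|V|/2$.

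Create one patient per vertex and $k-1$ extra patients per edge. Create one day per edge, followed by one last day. An edge's day is *critical* for its two endpoints and its $k-1$ extra patients. All patients start adherent. A patient who is not called on one of their critical days becomes non-adherent forever, and otherwise the state does not change. The target is $S_n\ge T$.

Each edge's day is critical for $k+1$ patients. A set of patients can therefore all meet the target exactly when its complement contains a critical patient for every such day. In this complement, an extra patient can be replaced by an endpoint of the same edge. So at most $N-\tau$ patients can meet the target, and this number is attained.

Since $N\le2k|V|\le4k\tau$, estimating the optimal fraction to within $\varepsilon$ estimates $\tau$ to within $4k\varepsilon\tau$. This is NP-hard when $\varepsilon$ is a sufficiently small multiple of $1/k$. □

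**Remark 1.** Take $N=4k$ patients of the same kind, with one critical day for each set of $k+1$ patients. Then $T\le2^{4k}$, and at most a quarter of the patients can meet the target. Yet serving each patient on all their critical days with probability $k/(k+1)\ge1/2$ respects every daily budget in expectation. For collapsing arms the surrogate system is exact, so this gives a solution of (1). By (4), its predicted completion fraction is at least $1/2-\varepsilon$. Program (1) thus overestimates by at least $1/4-\varepsilon$, although $k\ge\frac14\log_2T$.
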